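# Hardness of the joint eigenvalue density for the sum of two complex Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint eigenvalue density of a sum of two independent complex Wishart matrices is a product of two determinants when one covariance matrix is a multiple of the identity. Kumar, who found this formula, asked whether a compact form exists when both are arbitrary. We show that, unless P = NP, there is none that can be evaluated in polynomial time. For noncommuting $n\times n$ covariance matrices and any fixed $c$, it is NP-hard in the worst case to approximate the density within a factor $\exp(n^c)$, even if both matrices are within $n^{-c}$ of the identity. For diagonal covariance matrices, computing it to a prescribed number of digits is #P-hard. We also construct examples that need no complexity assumption. For suitable dimension and covariance matrices, and large equal degrees of freedom, the law of the $k$ largest eigenvalues, conditioned on suitable values of the others and then shifted and rescaled, approximates any given density on $\mathbb R^k$. In Kumar's case every such law is log-concave.

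## I. Introduction

The Wishart distribution [1] is the law of the sample covariance matrix of Gaussian data. Its complex version is exactly solvable: for every covariance matrix, the Harish-Chandra–Itzykson–Zuber integral reduces the joint eigenvalue density [2] to determinants. This underlies many exact results in multivariate statistics and wireless communication.

Pooling data from two populations leads to a sum of two Wishart matrices with covariance matrices $\Sigma_A\ne\Sigma_B$. Kumar [3] showed that its eigenvalues form a biorthogonal ensemble in the *half-degenerate* case, where $\Sigma_A$ is a multiple of the identity. He asked whether a compact form survives when both matrices are arbitrary. The half-degenerate correlation functions and kernel were then obtained in [4,5]. For arbitrary covariance matrices, Akemann, Checinski and Kieburg [5] gave a supersymmetric integral for the generating function of $k$-point resolvents, whose dimension grows with $k$. Weighted sums of several matrices were treated in [6], and the case of scalar $\Sigma_A^{-1}-\Sigma_B^{-1}$ belongs to the solvable model of Borodin and Péché [7]. See [8] for a recent survey. We know of no published lower bound for the general problem.

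The closest hardness results concern other objects. Gurvits [9] proved that the sum of the squared principal minors of a matrix is #P-hard; see [10] for extensions. Quadratic optimization over Grassmann and flag manifolds is NP-hard [11–13]. In those problems the quadratic form can be chosen to encode a graph. Two Wishart matrices allow only very special quadratic forms, so a different encoding is needed.

In this work we answer Kumar's question negatively, taking a compact form to mean one that can be evaluated in polynomial time. We find an antiferromagnetic Ising model on an arbitrary graph inside the joint density. This makes approximation NP-hard (Theorem 1). For large equal degrees of freedom it also produces conditional eigenvalue laws of any shape (Theorem 2). Both constructions use noncommuting covariance matrices. Since [3] takes both matrices diagonal, which is a restriction outside the half-degenerate case, we treat that setting separately and prove that high-precision evaluation is #P-hard (Theorem 3). All three results concern specially chosen eigenvalue configurations, not typical ones.

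## II. Joint density for arbitrary covariance matrices

Let $A$ and $B$ be independent matrices of dimensions $n\times n_A$ and $n\times n_B$, with $n_A,n_B\ge n$. Their columns are independent centred complex Gaussian vectors with positive definite covariance matrices $\Sigma_A$ and $\Sigma_B$. Put $X=(A,B)$, $N=n_A+n_B$, $m=N-n$, and $H=XX^\dagger=AA^\dagger+BB^\dagger$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm.

The density of $X$ is proportional to $e^{-\mathcal E(X)}$, where
$$\mathcal E(X)=\operatorname{tr}A^\dagger\Sigma_A^{-1}A+\operatorname{tr}B^\dagger\Sigma_B^{-1}B .$$
By the singular value decomposition, the unordered eigenvalues of $H$ have density
$$P(\lambda)=\frac{\Delta^2(\lambda)\prod_j\lambda_j^m}{(\det\Sigma_A)^{n_A}(\det\Sigma_B)^{n_B}\prod_{j=1}^n j!\,(m+j-1)!}\;\Phi(\lambda).\tag{1}$$
Here $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$, and $\Phi(\lambda)$ is the average of $e^{-\mathcal E(X)}$ over $X=U(\Lambda^{1/2},0)V$, with $\Lambda=\operatorname{diag}\lambda$ and independent Haar unitary $U,V$.

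Let $E(\lambda)$ be the minimum of $\mathcal E$ over these $X$, and let $\chi$ be the largest eigenvalue of $\Sigma_A^{-1}$ and $\Sigma_B^{-1}$. Moving $U$ and $V$ by at most $\delta=(1+4\chi\operatorname{tr}\Lambda)^{-1}$ in operator norm changes $\mathcal E$ by at most 1. A $\delta$-ball in the unitary group of degree $d$ has measure at least $(\delta/3)^{2d^2}$, by the volume bound on covering numbers. Hence
$$E(\lambda)\le-\log\Phi(\lambda)\le E(\lambda)+5N^2\log(3+12\chi\operatorname{tr}\Lambda).\tag{2}$$

For given $H$ we have $AA^\dagger=H^{1/2}TH^{1/2}$ with $0\le T\le1$, and every such $T$ occurs because $n_A,n_B\ge n$. Minimizing over $T$ gives
$$E(\lambda)=\frac12\min_{H=U\Lambda U^\dagger}\Big[\operatorname{tr}(\Sigma_A^{-1}+\Sigma_B^{-1})H-\big\|H^{1/2}(\Sigma_A^{-1}-\Sigma_B^{-1})H^{1/2}\big\|_1\Big].\tag{3}$$

If both covariance matrices are diagonal, put $\bar\sigma_j=\max(\sigma_{Aj},\sigma_{Bj})$. Then $\mathcal E\ge\sum_jH_{jj}/\bar\sigma_j$, and equality is attainable for diagonal $H$. Arranging both sequences in decreasing order, we get
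$$E(\lambda)=\sum_j\lambda_j/\bar\sigma_j .\tag{4}$$

For later comparison, we note that in the half-degenerate case $P$ is log-concave on the chamber $0<\lambda_1<\dots<\lambda_n$. Let $\Sigma_A=\sigma_A1$, and suppose first that the numbers $c_j=\sigma_A^{-1}-\sigma_{Bj}^{-1}$ are strictly increasing. The formula of [3] reads
$$P(\lambda)\propto\Delta(\lambda)\,e^{-\operatorname{tr}\Lambda/\sigma_A}\det\big[\lambda_l^m\,{}_1F_1(n_B-n+1;m+1;c_j\lambda_l)\big].\tag{5}$$
Up to a constant, the entries are the $n_A$-fold integrals from 0 of $\lambda^{n_B-n}e^{c_j\lambda}$. The identity
$$\det\Big[\int_0^{\lambda_l}g_j\Big]=\int_{0<y_1<\lambda_1<\dots<y_n<\lambda_n}\det[g_j(y_l)]\,dy$$
shows that each integration preserves log-concavity, since marginals of log-concave functions are log-concave [14]. The initial determinant $\det[e^{c_j\lambda_l}]$ is log-concave by induction on $n$. Indeed, it is a positive multiple of $e^{c_1\operatorname{tr}\Lambda}$ times the integral of $\det[e^{(c_{j+1}-c_1)y_l}]_{j,l<n}$ over $\lambda_1<y_1<\dots<y_{n-1}<\lambda_n$. Coinciding $c_j$ follow by continuity. Related log-concavity results appear in [15].

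## III. An Ising model on the unitary orbit

Let $n=2r+k$ with $k\ge0$, and label the coordinates $1,\dots,r+k$ and $1',\dots,r'$. Let $J$ be diagonal, equal to $+1$ on unprimed and $-1$ on primed coordinates. Then $M_\perp=(M-JMJ)/2$ is the part of a matrix $M$ that connects the two blocks. Let $D$ be diagonal with $D_i=4i$ and $D_{j'}=4j$.

Fix numbers $x_v$, $r<v\le r+k$, with $|x_v-4v|\le1$. For a spin configuration $s\in\{\pm1\}^r$ put
$$x_j=4j+s_j,\qquad x_{j'}=4j-s_j\qquad(j\le r),$$
and let $M_s=\operatorname{diag}x$. Thus $s_j$ records which block receives the eigenvalue $4j+1$ and which receives $4j-1$. All the $M_s$ lie on one unitary orbit $\mathcal O$, whose eigenvalue gaps are at least 2. The number $\mu=\operatorname{tr}DM_s$ does not depend on $s$.

Take a real symmetric $C=C_\perp$ and a real diagonal $\Theta$ supported on $1,\dots,r$. Define
$$R=D+\varepsilon C+\varepsilon^2\Theta,\qquad f(M)=\tfrac12\|M_\perp\|^2-\operatorname{tr}RM+\mu .\tag{6}$$
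With $\sum_{a<b}$ denoting the sum over unordered pairs of coordinates, put
$$\kappa_{ab}=\frac{1-J_aJ_b}{2}+\frac{D_a-D_b}{x_a-x_b}\in\Big[\frac23,3\Big],\qquad \mathcal I(s)=-\sum_{a<b}\frac{C_{ab}^2}{\kappa_{ab}}-\sum_a\Theta_ax_a .\tag{7}$$

Let $K\ge n+\|C\|+\|\Theta\|+\max|\mathcal I|+10$. We write $O^*$ for a bound whose constant is a universal polynomial in $K$, and take $\varepsilon$ smaller than the reciprocal of such a polynomial. The appendix proves two facts.

**(a)** For every $s$ there is $M\in\mathcal O$ with $M=M_s+O^*(\varepsilon)$ and $f(M)=\varepsilon^2\mathcal I(s)+O^*(\varepsilon^3)$.

**(b)** If $M\in\mathcal O$ and $f(M)\le K\varepsilon^2$, then $M=M_s+O^*(\varepsilon)$ for some $s$, and
$$f(M)=\varepsilon^2\mathcal I(s)+\sum_{a<b}\kappa_{ab}\Big|M_{ab}-\frac{\varepsilon C_{ab}}{\kappa_{ab}}\Big|^2+O^*(\varepsilon^3).\tag{8}$$

In particular, $\min_{\mathcal O}f=\varepsilon^2\min\mathcal I+O^*(\varepsilon^3)$.

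The function $\mathcal I$ is an Ising energy. We use only the entries $C_{ij'}=C_{j'i}$ with $i>j$, and write $\rho_{ij}=4(i-j)$. For $j<i\le r$,
$$-\frac1{\kappa_{ij'}}=-1+\frac{\rho_{ij}}{2\rho_{ij}+s_i+s_j}=\frac{s_is_j}{4(\rho_{ij}^2-1)}+(\text{an affine function of }s).$$
For $v>r$, the number $\kappa_{vj'}$ involves only the spin $s_j$. Finally, $\Theta_j$ contributes $-\Theta_js_j$ and a constant. So, whatever the entries $C_{vj'}$ are, the choice $C_{ij'}^2=4(\rho_{ij}^2-1)w_{ij}$ and a suitable $\Theta$ give
$$\mathcal I(s)=\text{const}+\sum_{j<i\le r}w_{ij}s_is_j+\sum_{j\le r}\zeta_js_j\tag{9}$$
for any prescribed couplings $w_{ij}\ge0$ and fields $\zeta_j\in\mathbb R$.

## IV. Approximation of the joint density

Computing the maximum cut of a graph is NP-hard [16]. Given a graph on $r$ vertices, take $k=0$, let $w$ in Eq. (9) be its adjacency matrix, and let $\zeta=0$. Then $K$ can be taken polynomial in $n=2r$. After rounding $C$ and $\Theta$ to a common denominator of polynomial size,
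$$|\mathcal I(s)-\mathcal I(1,\dots,1)+2\operatorname{cut}(s)|\le1/10\quad\text{for all }s.\tag{10}$$

Fix an integer $c\ge1$ and suppose $n\le n_A,n_B\le n^c$. Put $\gamma=1/(4n^c)$ and $\eta=\varepsilon^3$, and choose
$$\Sigma_A^{-1}=1-\gamma(J+\eta R),\qquad \Sigma_B^{-1}=1+\gamma(J-\eta R),\qquad \lambda_a=L(1+\eta x_a),\tag{11}$$
with $L$ to be fixed below. For small $\varepsilon$ we have $\eta\|R\|\le1$, so both covariance matrices are within $n^{-c}$ of the identity in operator norm.

The matrices in Eq. (3) are $H=LH_1$, where $H_1=1+\eta M$ and $M\in\mathcal O$. Put $M'=JMJ$. The square of $H_1^{1/2}JH_1^{1/2}$ is similar to $1+Q$, with $Q=\eta(M+M')+\eta^2MM'$. Therefore
$$\|H_1^{1/2}JH_1^{1/2}\|_1=n+\tfrac12\operatorname{tr}Q-\tfrac18\operatorname{tr}Q^2+O^*(\eta^3)=\operatorname{tr}H_1-\tfrac12\eta^2\|M_\perp\|^2+O^*(\eta^3).$$
Inserting this into Eq. (3), we obtain
$$E(\lambda)=E_0+L\gamma\eta^2\big(\min_{\mathcal O}f+O^*(\eta)\big)=E_0+L\gamma\varepsilon^8\big(\min\mathcal I+O^*(\varepsilon)\big),\tag{12}$$
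where $E_0=(1-\gamma)\operatorname{tr}\Lambda-L\gamma\eta\operatorname{tr}R-L\gamma\eta^2\mu$ is explicit.

Choose the integer $1/\varepsilon$, polynomial in $n$, so that the last $O^*(\varepsilon)$ is below $1/10$. By Eqs. (1) and (2), an estimate of $\log P(\lambda)$ with error $n^c$ determines $E(\lambda)$ with error $n^c+O(N^2\log(nL))$. For a sufficiently large integer $L$, still polynomial in $n$, this is below $L\gamma\varepsilon^8/10$. Eq. (12) then gives $\min\mathcal I$ within $1/5$, and Eq. (10) gives the maximum cut exactly. This proves our first result.

**Theorem 1.** *Fix an integer $c\ge1$ and polynomial-time computable degrees of freedom $n_A(n),n_B(n)\in[n,n^c]$. It is NP-hard to approximate $P(\lambda)$ within a factor $\exp(n^c)$. This holds even if $\Sigma_A,\Sigma_B$ are real and within $n^{-c}$ of the identity in operator norm, the $\lambda_j$ are distinct, and all entries of $\Sigma_A^{-1},\Sigma_B^{-1},\lambda$ are ratios of integers bounded by a polynomial in $n$.*

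Noncommutativity is essential here. For diagonal covariance matrices with data of this size and $n_A=n_B=n$, Eqs. (2) and (4) give $P$ within a factor $\exp(O(n^2\log n))$.

## V. Conditional distribution of the largest eigenvalues

We now use the spins to select the components of a Gaussian mixture, in the manner of the hidden units of a Boltzmann machine [17]. Any probability density on $\mathbb R^k$ is an $L^1$ limit of equal-weight Gaussian mixtures, each having a common scalar covariance. Allowing a shift and a rescaling, it therefore suffices to produce $r^{-1}\sum_{j=1}^r\mathcal N(y_j,1_k)$ for given $y_1,\dots,y_r\in[0,\infty)^k$. In this section $n=2r+k$ is fixed and $L=\varepsilon^{-2}$ is large.

Let $s^j$ be the configuration whose only negative spin is the $j$th. Define $b(s)\in\mathbb R^k$ by
$$b_v(s)=\sum_{j=1}^r\frac{C_{vj'}^2\,\rho_{vj}}{(2\rho_{vj}+s_j)^2},\qquad r<v\le r+k.\tag{13}$$
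Changing $s_j$ from $+1$ to $-1$ raises $b_v$ by a positive multiple of $C_{vj'}^2$. We can thus choose these entries so that $b(s^j)=b(1,\dots,1)+y_j$. By Eq. (9) we can then arrange that, at $x_v=4v$,
$$\mathcal I(s)=\mathcal I_*+\Big(\sum_js_j-r+2\Big)^2+\sum_j\theta_j\frac{1-s_j}2 .$$
Here $\theta\in[-1/r,1/r]^r$ is free, and $\Theta$ and $\mathcal I_*$ are affine in $\theta$. The difference $\mathcal I-\mathcal I_*$ equals $\theta_j$ at $s^j$ and is at least 3 at all other configurations.

Consider first a Gaussian Hermitian matrix $Y$ with density proportional to
$$\exp\big(-\tfrac12\|Y\|^2-\tfrac12\|Y_\perp\|^2+L\operatorname{tr}RY\big).\tag{14}$$
This is a two-block ensemble of the kind used for symmetry breaking [18], with an external source. Fix its $2r$ smallest eigenvalues at $L(4j\pm1)$, and write the others in increasing order as $Lx_v=4vL+t_v$. Setting $Y=LM$, we find the conditional density
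$$q(t)\propto\Delta^2(x)\,e^{-|t|^2/2}Z(t),\qquad Z(t)=\int dU\,e^{-L^2f(M)},\qquad M=UM_{(1,\dots,1)}U^\dagger ,\tag{15}$$
where $M_s$, $\mu$ and $f$ are defined by the same formulas for all $t$.

For ordered eigenvalues $\operatorname{tr}DM\le\mu$, so $f\ge-\varepsilon^2(\|C\|^2/2+\|\Theta\|\,|x|)$. Hence
$$Z(t)\le e^{O(L+|t|)} .\tag{16}$$
This will dispose of $|t|>L^{2/3}$. The estimates that follow are uniform in $\theta$ and in $|t|\le L^{2/3}$, where $x_v=4v+o(1)$.

Let $\mathcal U_s$ be the set of $U$ for which $\|M-M_s\|<1/2$ when $t=0$. These sets are disjoint and do not depend on $t$ or $\theta$. Let $Z_s(t)$ be the contribution of $\mathcal U_s$ to $Z(t)$. By (b), the remaining $U$ contribute at most $e^{-KL}$. Moreover,
$$Z_s(t)=e^{-L\mathcal I(s)+o(L)} .\tag{17}$$
The upper bound follows from (b). For the lower bound, integrate over a ball of radius $L^{-2}$ about a unitary matrix that gives the point in (a). This ball has measure at least $L^{-O(1)}$, and $L^2f$ varies on it by $O(1)$.

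Give $\mathcal U_s$ the probability measure proportional to $e^{-L^2f}dU$. By Eqs. (8) and (17), for every fixed $\delta>0$ the following holds outside a set of probability exponentially small in $L$: we have $M=M_s+O(\varepsilon)$, and $|M_{ab}/\varepsilon-C_{ab}/\kappa_{ab}|\le\delta$ for all $a\ne b$.

Let $u$ be the unit eigenvector of $M$ belonging to $x_v$. Since $\partial M/\partial x_v=uu^\dagger$, the derivative $\partial\log Z_s/\partial t_v$ is the expectation of
$$\varepsilon^{-2}\big[u^\dagger(R-M_\perp)u-D_v\big].$$
This quantity is $O(L)$ everywhere, so the exceptional set is negligible. Outside that set, the eigenvector expansion (A1) of the appendix turns it into
$$\varepsilon^{-2}\sum_{a\ne v}\left[\frac{2\operatorname{Re}\{(\varepsilon C-M_\perp)_{va}M_{av}\}}{x_v-x_a}-\frac{(D_v-D_a)|M_{av}|^2}{(x_v-x_a)^2}\right]+O(\varepsilon).$$
Now substitute $M_{av}/\varepsilon\to C_{av}/\kappa_{av}$. Only the terms $a=j'$ survive. For these, $x_v-x_a\to\rho_{vj}+s_j$ and $\kappa_{av}\to1+\rho_{vj}/(\rho_{vj}+s_j)$, which gives the $j$th term of Eq. (13). Thus
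$$\nabla\log Z_s(t)=b(s)+o(1).\tag{18}$$

It remains to equalize the weights. Put
$$\psi_j(\theta)=-L^{-1}\big[\log Z_{s^j}(0)+\tfrac12|b(s^j)|^2\big]-\mathcal I_* .$$
The map $\psi$ is continuous, and $\psi(\theta)=\theta+o(1)$ by Eq. (17). For large $L$, Brouwer's theorem applied to $\theta\mapsto\theta-\psi(\theta)$ on the cube gives a zero of $\psi$. For this $\theta$, Eqs. (17) and (18) yield
$$e^{L\mathcal I_*}e^{-|t|^2/2}Z(t)=\sum_{j=1}^re^{-|t-b(s^j)|^2/2+o(1)|t|}+O\big(e^{-2L-|t|^2/2}\big).$$
On $|t|\le L^{2/3}$ the Vandermonde factor is constant up to $1+o(1)$. By Eq. (16), the remaining $t$ carry vanishing mass in the same normalization. Dominated convergence shows that $q$ tends in $L^1$ to the desired mixture, shifted by $b(1,\dots,1)$. We now fix a large $L$.

To pass to Wishart matrices, let $S_\pm=(\sqrt3\pm J)/\sqrt8$ and $Y_0=L(R-R_\perp/2)$. Let $G_1,G_2$ be independent Hermitian matrices with density proportional to $e^{-\|G\|^2/2}$. The matrix
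$$Y_0+S_+^{1/2}G_1S_+^{1/2}+S_-^{1/2}G_2S_-^{1/2}$$
has entry variances 1 within the blocks and $1/2$ between them, so it has the law (14). Take
$$n_A=n_B=\nu,\qquad \Sigma_A=\frac{S_+}{\sqrt\nu}+\frac{Y_0}{\nu},\qquad \Sigma_B=\frac{S_-}{\sqrt\nu}.\tag{19}$$
These matrices are positive definite for large $\nu$. If $W$ is Wishart with identity covariance and $\nu$ degrees of freedom, the density of $(W-\nu)/\sqrt\nu$ converges pointwise to that of $G_1$ by Stirling's formula. It therefore converges in $L^1$. Consequently $H-\sqrt{3\nu/2}$ converges to $Y$ in total variation.

Let $p_\nu$ and $p$ be the densities of the ordered eigenvalues of these two matrices, and let $z$ denote the $2r$ smallest. Then
$$\int p(z)\,\|p_\nu(\cdot|z)-p(\cdot|z)\|_{L^1}\,dz\le2\|p_\nu-p\|_{L^1}\to0 .$$
Near the values fixed above, $p(z)>0$, and $p(\cdot|z)$ is $L^1$-continuous in $z$ by dominated convergence. So for every large $\nu$, the approximation holds on a set of $z$ of positive probability. This is our second result.

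**Theorem 2.** *Let $F$ be a probability density on $\mathbb R^k$ and let $\delta>0$. There is $n>k$ such that, for all sufficiently large $n_A=n_B$, one can choose $\Sigma_A,\Sigma_B$, $a\in\mathbb R^k$ and $\sigma>0$ with the following property. Order the eigenvalues as $\lambda_1>\dots>\lambda_n$. For a set of values of $(\lambda_{k+1},\dots,\lambda_n)$ of positive probability, the conditional law of $\sigma(\lambda_1-a_1,\dots,\lambda_k-a_k)$ is within $\delta$ of $F$ in total variation.*

In the half-degenerate case all these conditional laws are log-concave, by Sec. II.

## VI. Diagonal covariance matrices

We reduce from the sum $\mathcal T(\Gamma)=\sum_T(\det\Gamma_{T,T})^2$ of the squared principal minors of a $d\times d$ integer matrix, which is #P-hard [9]. For completeness, here is a proof of that fact. Index $\Gamma$ by the $d$ arcs of a digraph. Let an entry be $2^d$ if the second arc starts where the first ends, and 0 otherwise. Then $\det\Gamma_{T,T}=\pm2^{d|T|}$ if $T$ is a vertex-disjoint union of cycles, and the minor vanishes otherwise. One base-$4^d$ digit of $\mathcal T(\Gamma)$ is therefore the permanent of the adjacency matrix, which is #P-hard [19]. Below, $\Gamma$ is this matrix and "poly" denotes a polynomial in $d$.

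Put $\ell=4d^2$, $r=d+\ell$ and $n=n_A=n_B=2r$. Define partitions $\alpha,\beta$ with $d$ nonzero parts by
$$\alpha_i+d-i=2d(d+1-i),\qquad \beta_i+d-i=2d(2d+1-i).$$
For $i\le r$ let $p_i=1+\alpha_i+r-i$ and $q_i=1+\beta_i+r-i$, and choose
$$\Sigma_A=\operatorname{diag}(p_1^{-1},\dots,p_r^{-1},\tau^2,\dots,\tau^2),\qquad \Sigma_B=\operatorname{diag}(\tau^2,\dots,\tau^2,q_1^{-1},\dots,q_r^{-1}).$$
Call the resulting density $P_\tau$.

At $\tau=0$, the matrix $H$ consists of two independent Wishart blocks. The eigenvalues of the first have the classical density [2]
$$c_p\,\Delta(\lambda)\prod_j\lambda_j^r\,\det[e^{-p_i\lambda_j}],\qquad c_p=\frac{\prod_ip_i^n}{r!\prod_{j=1}^r(n-j)!\prod_{i<j}(p_i-p_j)} ,$$
and similarly for the second. Write $z_j=e^{-\lambda_j}$, and let $\omega_S$ be the product of $(\lambda_j-\lambda_i)(z_i-z_j)$ over pairs $i<j$ in $S$. In terms of Schur polynomials,
$$P_0(\lambda)=\binom nr^{-1}c_pc_q\prod_j\lambda_j^rz_j\sum_{|S|=r}s_\alpha(z_S)\,s_\beta(z_{S^c})\,\omega_S\,\omega_{S^c}.\tag{20}$$
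On $[1/5,n]^n$ this function and its gradient are bounded by $2^{\rm poly}$. For points of that cube whose coordinates are separated by at least $2^{-\rm poly}$, the appendix proves
$$|P_\tau(\lambda)-P_0(\lambda)|\le2^{\rm poly}\tau^{1/4}\qquad(0<\tau\le2^{-\rm poly}).\tag{21}$$
Any point of the cube can be moved slightly to a rational point with separated coordinates. An algorithm for $P$ therefore gives polynomially many digits of $P_0$ throughout the cube, including at points with repeated coordinates.

Take $z=(z_1,\dots,z_{2d},y_1,y_1,\dots,y_\ell,y_\ell)$, where
$$z_{2j-1}=\frac1{j+2},\qquad z_{2j}=\frac1{j+2}-\delta,\qquad |y_a-y_a^0|\le\frac1{16\ell},\qquad y_a^0=\frac12+\frac a{4\ell}.$$
A term of Eq. (20) vanishes unless $S$ contains exactly one copy of each $y_a$. The factors of $\omega_S\omega_{S^c}$ that involve $y$ are then independent of $S$. Hence $P_0$ is an explicit factor, of size between $2^{-\rm poly}$ and $2^{\rm poly}$, times
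$$\Psi=\sum_{S\subset\{1,\dots,2d\},\,|S|=d}s_\alpha(z_S,y)\,s_\beta(z_{S^c},y)\,\omega_S\,\omega_{S^c},$$
where complements are now taken in $\{1,\dots,2d\}$.

Let $h_l$ and $e_l$ be the complete and elementary symmetric polynomials. For $j\in S$,
$$h_l(z_j,y)=\sum_{a=0}^{d-1}(-1)^ah_{l-a}(z_S,y)\,e_a(z_{S\setminus j}).$$
Taking determinants and using the Jacobi–Trudi identity, as in [20, Sec. I.3], gives
$$\det[h_{\alpha_i+d-i}(z_j,y)]_{i\le d,\,j\in S}=s_\alpha(z_S,y)\prod_{i<j\text{ in }S}(z_i-z_j).$$
The same holds for $\beta$. With $g_i(z)=h_{2di}(z,y)$, we obtain
$$\Psi=\sum_S\det[g_i(z_j)]_{i\le d,\,j\in S}\,\det[g_{d+i}(z_j)]_{i\le d,\,j\in S^c}\,\Delta(\lambda_S)\Delta(\lambda_{S^c}).\tag{22}$$
Here $g_0=1$ and
$$g_i(z)=z^{2d}g_{i-1}(z)+\sum_{a=0}^{2d-1}h_{2di-a}(y)\,z^a,\qquad 1\le i\le2d.\tag{23}$$
Thus $\Psi$ is a polynomial of degree at most $2d$ in the vector $h=(h_1(y),\dots,h_\ell(y))$, which we now treat as a free variable.

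Each step of Eq. (23) introduces $2d$ new coordinates of $h$. By Lagrange interpolation we can therefore prescribe all the values $g_i(z_j)$. Let $h^*$ be the vector for which
$$g_i(z_{2j-1})=g_{d+i}(z_{2j})=\delta_{ij},\qquad g_i(z_{2j})=g_{d+i}(z_{2j-1})=\Gamma_{ij}\qquad(i,j\le d).$$
If $S$ contains a whole pair $\{2j-1,2j\}$, its term in Eq. (22) is at most $2^{\rm poly}\delta$ in absolute value. Otherwise $S$ is specified by $T=\{j:2j\in S\}$, and both determinants equal $\det\Gamma_{T,T}$. Hence
$$\big|\Psi(h^*)-\Delta_0^2\,\mathcal T(\Gamma)\big|\le2^{\rm poly}\delta,\qquad \Delta_0=\prod_{i<j\le d}\log\frac{j+2}{i+2}\ge2^{-\rm poly}.$$
For a suitable $\delta=2^{-\rm poly}$, the vector $h^*$ is rational with polynomially many bits, and $\Psi(h^*)$ determines the integer $\mathcal T(\Gamma)$.

The vector $h^*$ need not come from real $y_a$, so we reach it by extrapolation. Let $h^0$ correspond to $y^0$, and put $h(u)=h^0+u(h^*-h^0)$. The relations $\sum_{a=0}^l(-1)^ae_ah_{l-a}=0$ determine the monic polynomial whose roots $y_a(u)$ correspond to $h(u)$. For $|u|\le1$, its coefficients differ from those at $u=0$ by at most $2^{\rm poly}|u|$. So for $|u|\le2^{-\rm poly}$ it keeps its signs at the points $y_a^0\pm1/(16\ell)$. Its roots are then real, lie in the allowed intervals, and can be found by bisection.

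We evaluate $\Psi(h(u))$ through $P_0$ at $2d+1$ equally spaced values of $u$ in this range, and extrapolate to $u=1$. Errors grow by at most $2^{\rm poly}$, so polynomially many digits suffice. This proves our third result.

**Theorem 3.** *The following problem is #P-hard under polynomial-time Turing reductions. Given positive rational diagonal $\Sigma_A,\Sigma_B$ and distinct positive rational $\lambda_j$ in binary, and an integer $b$ in unary, compute $P(\lambda)$ within $2^{-b}$ for $n_A=n_B=n$.*

In the half-degenerate case with distinct $\sigma_A,\sigma_{B1},\dots,\sigma_{Bn}$, Eq. (5) solves this problem in polynomial time, since its entries are elementary and its normalization is an explicit product [5].

## VII. Summary and Discussion

Unless P = NP, the joint density of [3] has no efficiently computable extension to two arbitrary covariance matrices. For diagonal matrices, high-precision evaluation is #P-hard, although Eqs. (2) and (4) still give a rough estimate. For noncommuting matrices even that estimate is NP-hard to obtain, arbitrarily close to the identity. Independently of complexity assumptions, log-concavity gives way, for large equal degrees of freedom, to conditional laws of arbitrary shape.

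These results do not concern the marginal density or correlation functions of fixed order, for which the integrals of [5] remain available. The eigenvalues used in Theorem 1 lie far in the tail, and the covariance matrices in Theorem 3 are exponentially ill-conditioned. We leave open the complexity at typical eigenvalues, and whether the diagonal case can be approximated efficiently within a constant factor.

## Appendix

We first prove statements (a) and (b) of Sec. III. Let $M\in\mathcal O$. Label its eigenvalues $x_b$ as in $M_{(1,\dots,1)}$, with unit eigenvectors $u_b$. The array $|u_b(a)|^2$ is doubly stochastic, so
$$\mu-\operatorname{tr}DM=\frac12\sum_{a,b}|u_b(a)|^2\big[(D_a-x_b)^2-(D_b-x_b)^2\big].$$
The bracket vanishes if $D_a=D_b$ and is at least 8 otherwise. Both parts of $f_0=\frac12\|M_\perp\|^2+(\mu-\operatorname{tr}DM)$ are therefore nonnegative, and
$$f\ge f_0-\varepsilon K\sqrt{2f_0}-O^*(\varepsilon^2).$$

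If $f\le K\varepsilon^2$, it follows that $f_0=O^*(\varepsilon^2)$. Then $u_b(a)=O^*(\varepsilon)$ whenever $D_a\ne D_b$. This gives $M_{ab}=O^*(\varepsilon)$ for such pairs, and $|M_{aa}-D_a|\le1+O^*(\varepsilon)$. The remaining off-diagonal entries $M_{jj'}$ belong to $M_\perp$, so they too are $O^*(\varepsilon)$. By Weyl's inequality, the diagonal of $M$ is within $O^*(\varepsilon)$ of a permutation of its eigenvalues. The bound on $|M_{aa}-D_a|$ then forces $M=M_s+O^*(\varepsilon)$ for some $s$.

Now let $M$ be any point of $\mathcal O$ with $M=M_s+O^*(\varepsilon)$, and label its eigenvalues as in $M_s$. Since the gaps are at least 2, the rows $b\ne a$ of $Mu_a=x_au_a$ give, for a suitable phase,
$$u_a(a)=1+O^*(\varepsilon^2),\qquad u_a(b)=\frac{M_{ba}}{x_a-x_b}+O^*(\varepsilon^2).\tag{A1}$$
Row $a$ gives $x_a-M_{aa}=\sum_{b\ne a}|M_{ab}|^2/(x_a-x_b)+O^*(\varepsilon^3)$. Using $\mu-\operatorname{tr}DM=\sum_aD_a(x_a-M_{aa})$, we find
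$$f(M)=\sum_{a<b}\big[\kappa_{ab}|M_{ab}|^2-2\varepsilon C_{ab}\operatorname{Re}M_{ab}\big]-\varepsilon^2\sum_a\Theta_ax_a+O^*(\varepsilon^3).$$
Completing the squares proves Eq. (8), and hence (b).

For (a), take $M=e^{\varepsilon\Xi}M_se^{-\varepsilon\Xi}$, where $\Xi$ is the antisymmetric matrix with entries $\Xi_{ab}=C_{ab}/[\kappa_{ab}(x_b-x_a)]$ for $a\ne b$. Then $M=M_s+O^*(\varepsilon)$ and $M_{ab}=\varepsilon C_{ab}/\kappa_{ab}+O^*(\varepsilon^2)$, so the same expansion proves the claim.

We turn to Eq. (21). We show that the density is nearly constant on a small cube, and then compare the probabilities of that cube at $\tau$ and at 0.

Put $\xi_j=\sqrt{\lambda_j}$, let $|\xi_j'-\xi_j|\le\sqrt\tau$, and put $\lambda_j'=\xi_j'^2$. Let $g$ be the odd piecewise linear function with $g(\xi_j)=\xi_j'-\xi_j$, constant beyond the largest node. Its Lipschitz constant is $\varrho\le2^{\rm poly}\sqrt\tau$. Define $g(X)$ by applying $g$ to the singular values of $X$. Then $X\mapsto X+g(X)$ carries the average defining $\Phi(\lambda)$ to the one defining $\Phi(\lambda')$.

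For Hermitian $Y,Y'$ with eigenpairs $(y_i,u_i)$ and $(y_j',u_j')$,
$$\|g(Y)-g(Y')\|^2=\sum_{i,j}|g(y_i)-g(y_j')|^2|u_i^\dagger u_j'|^2\le\varrho^2\|Y-Y'\|^2 .$$
Since $g$ is odd, the same inequality holds for rectangular matrices, by passing to $\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix}$.

Let $J=\operatorname{diag}(1_r,-1_r)$ and $J'=\operatorname{diag}(1_n,-1_n)$. The entries of variance $\tau^2$ form the matrix $X_\perp=(X-JXJ')/2$. As $g(JXJ')=Jg(X)J'$, we get $\|g(X)_\perp\|\le\varrho\|X_\perp\|$, as well as $\|g(X)\|\le\varrho\|X\|$. All variances are at most 1. With $\bar p=\max_i(p_i,q_i)$, it follows that
$$\mathcal E(g(X))\le\bar p\varrho^2\|X\|^2+\varrho^2\tau^{-2}\|X_\perp\|^2\le(\bar p+1)\varrho^2\mathcal E(X).$$
Because $\sqrt{\mathcal E}$ is a norm, $|\mathcal E(X+g(X))-\mathcal E(X)|\le\varrho'\mathcal E(X)$ with $\varrho'\le2^{\rm poly}\sqrt\tau<1$. Jensen's inequality now gives
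$$\Phi(\lambda)^{1+\varrho'}\le\Phi(\lambda')\le\Phi(\lambda)^{1-\varrho'} .$$
By Eqs. (2) and (4), $|\log\Phi(\lambda)|\le{\rm poly}\cdot\log(1/\tau)$. The other factors in Eq. (1), and the Jacobian $\prod_j2\xi_j$, have relative variation at most $2^{\rm poly}\sqrt\tau$. So the density of the singular values has relative variation at most $2^{\rm poly}\tau^{1/3}$ on the cube of half-side $\sqrt\tau$ about $\xi$.

Finally, couple the ensembles by $X_\tau=X_0+\tau G_\perp$, with $G$ a standard complex Gaussian matrix. The ordered singular values of $X_\tau$ and $X_0$ differ by at most $\tau\|G\|$. This exceeds $\tau^{3/4}$ with probability at most $2^{nN}e^{-1/(2\sqrt\tau)}$. Up to this error, the probability of our cube under $X_\tau$ lies between the probabilities under $X_0$ of the concentric cubes of half-sides $\sqrt\tau\mp\tau^{3/4}$. Dividing by $(2\sqrt\tau)^n$ and using the bounds on $P_0$ and its gradient gives Eq. (21).

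## References

[1] J. Wishart, Biometrika **20A**, 32 (1928).

[2] A. T. James, Ann. Math. Statist. **35**, 475 (1964).

[3] S. Kumar, *Eigenvalue statistics for the sum of two complex Wishart matrices*, arXiv:1406.6638.

[4] S. Kumar, *Random matrix ensembles involving Gaussian Wigner and Wishart matrices, and biorthogonal structure*, arXiv:1504.01281.

[5] G. Akemann, T. Checinski, and M. Kieburg, *Spectral correlation functions of the sum of two independent complex Wishart matrices with unequal covariances*, arXiv:1509.03466.

[6] S. Kumar, G. F. Pivaro, G. Fraidenraich, and C. F. Dias, arXiv:1504.00222.

[7] A. Borodin and S. Péché, J. Stat. Phys. **132**, 275 (2008).

[8] P. J. Forrester, arXiv:2505.04943.

[9] L. Gurvits, *On the complexity of mixed discriminants and related problems*, in Mathematical Foundations of Computer Science 2005 (Springer, 2005).

[10] N. Ohsaka and T. Matsuoka, arXiv:2111.14148.

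[11] Z. Lai, L.-H. Lim, and K. Ye, arXiv:2406.19377.

[12] Z. Lai, L.-H. Lim, and T. Tang, arXiv:2507.02839.

[13] T. Tang, Y. Khoo, Z. Lai, and L.-H. Lim, arXiv:2611.37748.

[14] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[15] J. Baslingker and M. Krishnapur, *Log-concavity in one-dimensional Coulomb gases and related ensembles*, preprint (2024).

[16] M. R. Garey, D. S. Johnson, and L. Stockmeyer, Theor. Comput. Sci. **1**, 237 (1976).

[17] N. Le Roux and Y. Bengio, Neural Comput. **20**, 1631 (2008).

[18] T. Guhr and H. A. Weidenmüller, Ann. Phys. (N.Y.) **199**, 412 (1990).

[19] L. G. Valiant, Theor. Comput. Sci. **8**, 189 (1979).

[20] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford University Press, 1995).
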